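\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Residual Error Bound for the State-Dependent Riccati Equation:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The State-Dependent Riccati Equation (SDRE) produces an approximation $V_S$ of the value function of an undiscounted nonlinear optimal control problem. Saluzzi bounded its error near the origin by integrals of the Hamilton--Jacobi--Bellman residual along two trajectories: the optimal one, and the one steered by the gradient of $V_S$. We give a short proof of this bound in the same setting: the state weight is positive semidefinite, the system is stabilizable and detectable near the origin, and $V_S$ is continuously differentiable, so that the residual is defined. The proof consists of a completed square and one quadratic Lyapunov inequality. It needs neither dynamic programming nor a stability theorem for the SDRE feedback. It also justifies the disappearance of the terminal term along the optimal trajectory, for which the original argument invokes stability without proof.
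\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are described by the Hamilton--Jacobi--Bellman (HJB) equation, which can rarely be solved in high dimension. The SDRE method \cite{banks} replaces it by one algebraic Riccati equation at each state, and approximates the value function $V$ by $V_S(x)=x^\top P(x)x$. The residual $E$ of $V_S$ in the HJB equation is computable, so one would like it to control the error. The main theoretical result of Saluzzi \cite[Proposition~3.1]{saluzzi} says that it does: near the origin, $|V_S-V|$ is at most the larger of the integrals of $|E|$ along the optimal trajectory and along the trajectory of a gradient-corrected SDRE feedback.

The proof in \cite{saluzzi} subtracts two dynamic programming principles. One is for $V$. The other is for $V_S$, and is drawn from the general theory of HJB equations \cite[Proposition~2.1]{saluzzi}. Two stability properties then remove the terminal terms. Stability of the corrected feedback \cite[Theorem~2.2]{saluzzi} is obtained by adapting \cite{banks}. Stability of the optimal trajectory is used but not proved. This last point needs an argument, because the cost may not penalize the whole state and the hypotheses are only local.

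Residual estimates of this type have been studied in several settings. Gr\"une and Dower \cite{gd} treat undiscounted problems by exploiting asymptotic stability of the optimally controlled system. In \cite{bkp} for bilinear systems, and in \cite{jp} for finite horizons, the approximation is viewed as the value function of a perturbed cost. The closest argument to ours is that of Liu \cite[Theorem~2]{liu}, who applies the classical completion of squares to an approximate value function, as we do. His theorem requires a positive definite state cost that dominates the residual, and minimizes over stabilizing controls only, so it does not cover the present problem.

Our second tool is also known. It is a local form of the quadratic dissipation inequality for detectable linear systems, familiar from input-output-to-state stability \cite{sw,ksw}. Inequalities of this kind are used to prove stability in optimal control in \cite{gmtt,pbnd}; see also \cite{sakamoto} for the role of detectability in the convergence of optimal trajectories. What we add is the observation that one consequence of this inequality can replace both stability properties in the proof of the error bound.

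\subsection{Contributions and Outline}

In the setting of \cite{saluzzi}, recalled in (H1)--(H2) below, we simplify the proof in two ways:
\begin{itemize}
\item the two dynamic programming principles are replaced by one use of the chain rule (Lemma~\ref{lem:square});
\item the two stability properties are replaced by one elementary fact: a trajectory that starts near the origin and costs no more than the optimal value stays near the origin and is square integrable (Lemma~\ref{lem:cheap}).
\end{itemize}
No result of \cite{saluzzi} or \cite{banks} is used. Once $V_S$ is defined, the proof needs only basic ODE theory, including Lyapunov's linearization theorem for a constant linear feedback.

Section~2 describes the problem and completes the square. Section~3 proves the error bound, and then recovers the stability of the corrected feedback as a by-product when the correction term is $o(\|x\|)$. Section~4 concludes.

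\section{The Optimal Control Problem}

Let $f:\R^d\to\R^d$ and $B:\R^d\to\R^{d\times m}$ be of class $C^1$, with $f(0)=0$, and consider
\begin{equation}\label{sys}
\dot y=f(y)+B(y)u,\qquad y(0)=x.
\end{equation}
The running cost is $\ell(z,v)=z^\top Qz+v^\top Rv$, with symmetric matrices $Q\succeq0$ and $R\succ0$. The value function is
\[
V(x)=\inf_{u\in\mathcal U}\int_0^\infty \ell(y,u)\,dt,
\qquad \mathcal U=L^\infty([0,\infty);\R^m),
\]
where a control whose solution blows up has infinite cost. Controls are not required to be stabilizing.

A \emph{pair} $(y,u)$ from $x$ consists of a locally bounded measurable control and the corresponding solution of \eqref{sys}, on some interval $[0,\tau)$ with $0<\tau\le\infty$. Its \emph{cost} is $\int_0^\tau\ell(y,u)\,dt$.

\subsection{The SDRE Approximation and its Residual}

Throughout, we make the assumption of \cite[Proposition~3.1]{saluzzi}.
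\begin{itemize}
\item[(H1)] On an open neighborhood $\cO$ of the origin, $f(x)=A(x)x$ with $A$ continuous, the pair $(A(x),B(x))$ is stabilizable, and the pair $(A(x),Q^{1/2})$ is detectable.
\end{itemize}
Set $S=BR^{-1}B^\top$. By (H1) and classical Riccati theory \cite{lr}, for each $x\in\cO$ the equation
\begin{equation}\label{sdre}
A(x)^\top P(x)+P(x)A(x)-P(x)S(x)P(x)+Q=0
\end{equation}
has a unique positive semidefinite solution, which depends smoothly on the matrices $A(x)$ and $B(x)$. The function $V_S(x)=x^\top P(x)x$ is nonnegative and vanishes at $0$.

The error bound involves $\nabla V_S$, which is computed in \cite{saluzzi} by differentiating $A$ and $P$. We make this tacit regularity explicit.
\begin{itemize}
\item[(H2)] $V_S\in C^1(\cO)$.
\end{itemize}
This holds whenever $A$ is $C^1$. The corrected feedback and the HJB residual are
\begin{equation}\label{defs}
\tilde u_S=-\tfrac12R^{-1}B^\top\nabla V_S,
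\qquad
E=\nabla V_S^\top f-\tfrac14\nabla V_S^\top S\,\nabla V_S+x^\top Qx .
\end{equation}
If we write $\nabla V_S=2Px+\varphi$, then \eqref{sdre} turns $E$ into the expression used in \cite{saluzzi},
\begin{equation}\label{Ephi}
E=\varphi^\top\bigl((A-SP)x-\tfrac14S\varphi\bigr).
\end{equation}

\begin{lemma}\label{lem:square}
If $(y,u)$ is a pair from $x$ with $y([0,T])\subset\cO$, then
\begin{equation}\label{square}
\int_0^T\ell(y,u)\,dt+V_S(y(T))-V_S(x)\ \ge\ \int_0^T E(y)\,dt,
\end{equation}
with equality if $u=\tilde u_S(y)$.
\end{lemma}

\begin{proof}
We have $B^\top\nabla V_S=-2R\tilde u_S$ and $\tilde u_S^\top R\tilde u_S=\frac14\nabla V_S^\top S\,\nabla V_S$. The chain rule therefore gives, for almost every $t$,
\begin{equation}\label{chain}
\ell(y,u)+\frac{d}{dt}V_S(y)=E(y)+\bigl(u-\tilde u_S(y)\bigr)^\top R\,\bigl(u-\tilde u_S(y)\bigr).
\end{equation}
Integrate over $[0,T]$.
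\end{proof}

Two trajectories from $x$ enter the error bound. The first, $\tilde y_S:[0,\tau)\to\cO$, is any maximal solution in $\cO$ of \eqref{sys} with $u=\tilde u_S(y)$. It exists by Peano's theorem. We do not need to know that it is unique or that $\tau=\infty$.

The second is an optimal trajectory $y^*$, taken as given, as in \cite{saluzzi}. All we use is that $(y^*,u^*)$ is a pair on $[0,\infty)$ of cost at most $V(x)$. This is true for a minimizing control. It is also true for the feedback $u^*=-\frac12R^{-1}B^\top\nabla V$ when $V$ is a $C^1$ solution of the HJB equation, since then $\int_0^T\ell(y^*,u^*)\,dt=V(x)-V(y^*(T))\le V(x)$.

\section{Error Bounds in Terms of the Residual}

The following lemma supplies everything we need to know about both trajectories.

\begin{lemma}\label{lem:cheap}
Under {\rm(H1)} there are a closed ball $\{\|z\|\le r\}\subset\cO$ and a neighborhood $\cN$ of the origin such that every pair from $x\in\cN$ of cost at most $V(x)$ stays in the ball and satisfies $\int_0^\tau\|y\|^2dt<\infty$.
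\end{lemma}

\begin{proof}
By detectability, $F=A(0)-LQ^{1/2}$ is Hurwitz for some $L$. Let $M\succ0$ solve $F^\top M+MF=-3I$, and put $W(z)=z^\top Mz$. Split the dynamics as
\[
f(z)+B(z)v=Fz+\bigl(A(z)-A(0)\bigr)z+g,\qquad g=LQ^{1/2}z+B(z)v,
\]
and multiply by $\nabla W(z)^\top=2z^\top M$. The first term gives $-3\|z\|^2$. The second gives at most $\|z\|^2$ for $\|z\|\le r$, if $r>0$ is small. The third gives at most $\|z\|^2+\|Mg\|^2$. Since $B$ is bounded on the ball and $R\succ0$, we have $\|Mg\|^2\le\kappa\,\ell(z,v)$ there for some $\kappa>0$. Hence
\begin{equation}\label{diss}
\nabla W(z)^\top\bigl(f(z)+B(z)v\bigr)\le-\|z\|^2+\kappa\,\ell(z,v),
\qquad \|z\|\le r,\quad v\in\R^m .
\end{equation}

By stabilizability, $A(0)-B(0)K$ is Hurwitz for some $K$. This matrix is the Jacobian at $0$ of the $C^1$ field $f(z)-B(z)Kz$. By the linearization theorem \cite[Chapter~4]{khalil}, the feedback $u=-Ky$ is thus locally exponentially stabilizing, and so $V(x)=O(\|x\|^2)$. Consequently, with $w=\min_{\|z\|=r}W(z)>0$, the set
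\[
\cN=\{x:\ \|x\|<r,\ \ W(x)+\kappa V(x)<w\}
\]
is a neighborhood of the origin.

Take a pair from $x\in\cN$ of cost at most $V(x)$. If $\|y\|\le r$ on $[0,T]$, integrating \eqref{diss} gives
\[
W(y(T))+\int_0^T\|y\|^2dt\le W(x)+\kappa V(x)<w .
\]
So there is no first time at which $\|y\|=r$, and the inequality holds for every $T<\tau$.
\end{proof}

We can now prove both estimates of \cite[Proposition~3.1]{saluzzi}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H2)}. For every $x$ in the neighborhood $\cN$ of the origin, the trajectories $y^*$ and $\tilde y_S$ from $x$ satisfy
\begin{equation}\label{bound}
|V_S(x)-V(x)|\le\max\Bigl\{\int_0^\infty|E(y^*)|\,dt,\ \int_0^{\tau}|E(\tilde y_S)|\,dt\Bigr\}.
\end{equation}
Moreover, let $\Omega\subset\cO$ be any neighborhood of the origin, and let $C,\lambda>0$. Suppose that, for every $x\in\Omega$ and all $t\ge0$, both trajectories lie in $\Omega$ and have norm at most $Ce^{-\lambda t}\|x\|$. Then \eqref{bound} holds on $\Omega$, and
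\begin{equation}\label{weighted}
|V_S(x)-V(x)|\le\frac C\lambda\,\|E\|_{*,\Omega}\,\|x\|\quad(x\in\Omega),
\qquad
\|E\|_{*,\Omega}=\sup_{z\in\Omega\setminus\{0\}}\frac{|E(z)|}{\|z\|}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in\cN$. We claim that
\begin{itemize}
\item[(a)] $y^*$ stays in $\cO$, and $y^*(T_n)\to0$ for some sequence $T_n\to\infty$;
\item[(b)] the cost of $\tilde y_S$ is at least $V(x)$.
\end{itemize}
By Lemma~\ref{lem:cheap}, $y^*$ stays in the ball and is square integrable, which gives (a). If (b) failed, the same lemma would keep $\tilde y_S$ in the ball. Then $\tau=\infty$ and $\tilde u_S(\tilde y_S)$ is bounded, so this control would belong to $\mathcal U$ and cost less than $V(x)$, which is impossible.

Apply \eqref{square} to $y^*$ with $T=T_n$. By (a), $V_S(y^*(T_n))\to0$, and so
\[
V_S(x)-V(x)\le\int_0^\infty|E(y^*)|\,dt .
\]
Apply the equality case of \eqref{square} to $\tilde y_S$, discard $V_S(\tilde y_S(T))\ge0$, and let $T\uparrow\tau$. By (b),
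\[
V(x)-V_S(x)\le\int_0^\tau|E(\tilde y_S)|\,dt .
\]
This proves \eqref{bound}.

For $x\in\Omega$, (a) holds by hypothesis. So does (b), because $\tilde y_S(t)\to0$ makes the continuous control $\tilde u_S(\tilde y_S)$ bounded. Thus \eqref{bound} holds at $x$. Both of its integrands are at most $\|E\|_{*,\Omega}\,Ce^{-\lambda t}\|x\|$, and \eqref{weighted} follows.
\end{proof}

\begin{example}[The role of detectability]
Step (a) cannot be skipped. Let $\dot y=y+u$, $Q=0$ and $R=1$. The stabilizing solution of \eqref{sdre} is $P=2$. For this choice $E\equiv0$ and $\tilde y_S(t)=e^{-t}x$. However, $u^*=0$ is optimal, $y^*(t)=e^tx$, and $V_S(x)-V(x)=2x^2$. The only part of (H1) that fails is detectability.
\end{example}

\subsection{Stability of the Corrected Feedback}

The proof of the error bound is complete, and this subsection is not needed for it. We note that \eqref{chain} and \eqref{diss} also give \cite[Theorem~2.2]{saluzzi}. The proof there uses $\varphi(x)=o(\|x\|)$, which we state as a hypothesis. It holds when $A$ is $C^1$, since then $\varphi_i(x)=x^\top\partial_iP(x)\,x=O(\|x\|^2)$. The idea of adding $W$ to a value function comes from \cite{gmtt}.

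\begin{proposition}\label{prop:stab}
Assume {\rm(H1)--(H2)} and $\varphi(x)=o(\|x\|)$ as $x\to0$. Then the origin is locally exponentially stable under the feedback $\tilde u_S$. In particular, for small $x$ we have $\tau=\infty$ and both integrals in \eqref{bound} are finite.
\end{proposition}

\begin{proof}
By \eqref{Ephi}, $E(z)=o(\|z\|^2)$. Near the origin, $\Psi=W+\kappa V_S$ lies between two positive multiples of $\|z\|^2$. Adding $\kappa$ times \eqref{chain} to \eqref{diss} cancels the running cost and gives, near the origin,
\[
\frac{d}{dt}\Psi(\tilde y_S)\le-\|\tilde y_S\|^2+\kappa E(\tilde y_S)\le-\tfrac12\|\tilde y_S\|^2\le-c\,\Psi(\tilde y_S)
\]
for some $c>0$. So solutions that start close to the origin stay close and decay exponentially. The integrals are finite because both trajectories are square integrable and stay in the ball, where $|E(z)|$ is at most a constant times $\|z\|^2$.
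\end{proof}

\begin{example}[The role of the condition on $\varphi$]
The condition on $\varphi$ cannot be dropped from Proposition~\ref{prop:stab}, even if $A$ is differentiable. Take $d=m=2$, $f=0$, $B=Q=R=I$ and $\cO=\{\|x\|<1/2\}$. Write $\rho=\|x\|$ and $\theta=2\rho^2\sin(\rho^{-4})$, and put $p=\cos\theta$, $q=\sin\theta$. Let $A(0)=0$. For $x\neq0$, in the positively oriented orthonormal basis with first vector $x/\rho$, let
\[
A(x)=\begin{pmatrix}0&2q/p^2\\0&0\end{pmatrix},
\qquad
P(x)=\begin{pmatrix}p&q\\q&(1+q^2)/p\end{pmatrix}.
\]
Then $A(x)x=0$, the map $A$ is differentiable on $\cO$, and (H1) holds. Using $p^2+q^2=1$, one checks that $P\succ0$ solves \eqref{sdre}. Hence $V_S=\rho^2\cos\theta$ and
\[
\frac{dV_S}{d\rho}=2\rho\bigl(1+4\sin(2\rho^{-4})\bigr)+O(\rho^5).
\]
So (H2) holds, but $\nabla V_S$ vanishes on arbitrarily small circles. Their points are equilibria of the closed loop, and the origin is not asymptotically stable. At these points $E=\rho^2$, so \eqref{bound} holds with an infinite right-hand side.
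\end{example}

\section{Conclusions}

Under local stabilizability and detectability, and with $V_S$ of class $C^1$, the local residual bound for the SDRE follows from a completed square and from the confinement of trajectories of small cost. The proof of Theorem~\ref{thm:main} uses the Riccati equation only to know that $V_S\ge0$ and $V_S(0)=0$. Under (H1), the theorem therefore holds unchanged for any nonnegative $C^1$ function on $\cO$ that vanishes at the origin, with feedback and residual defined by \eqref{defs}.

\end{document}
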